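\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{float,algorithm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\rf}{\mathrm{f}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\title{Unbiased Quantum Estimation of Non-log-concave Gibbs Expectations:\\ A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

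\begin{document}
\maketitle

\begin{abstract}
Li and Liu showed that the Gibbs expectation of a dissipative potential with
Lipschitz gradient and Lipschitz Hessian admits an unbiased quantum estimator
with variance $\epsilon^2$ and expected query complexity
$\tO(d^{3/2}\epsilon^{-1})$, the ergodicity constants being held fixed. Their
analysis needs moments of every order to control a Radon--Nikodym weight. We give
a short proof that uses second moments only. A fair coin decides which of two
coupled paths is pulled toward the other, and this makes the weights bounded.
The gradient is evaluated at random times, and this makes a Taylor expansion
unnecessary. The strong error analysis then reduces to one scalar recursion.
The same proof dispenses with the Hessian assumption and lowers the explicit
dimension factor from $d^{3/2}$ to $d^{1/2}$, up to logarithms.
\end{abstract}

\tableofcontents

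\section{Introduction}\label{sec:intro}

Quantum mean estimation computes an expectation to accuracy $\epsilon$ from about
$\epsilon^{-1}$ runs of a sampler, where classical averaging takes
$\epsilon^{-2}$ \cite{Mon,SZ}. For a stochastic differential equation (SDE), each
run also becomes more expensive as $\epsilon$ decreases. Multilevel Monte Carlo
(MLMC) \cite{Giles} and its quantum-accelerated version (QA-MLMC) \cite{An} avoid
this overhead by estimating the differences between successive discretizations.
To keep the full quadratic speedup, the difference at step size $h$ should have
variance $\cO(h^2)$.

For strongly convex potentials, paths driven by the same noise contract, and
quantum multilevel algorithms were developed in \cite{Childs}. Without convexity,
the paths may separate exponentially fast. Fang and Giles \cite{FG} joined them by
a spring and compensated for it by a change of measure; a higher-order variant
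appears in \cite{HR}. Li and Liu \cite{LL} combined the spring with QA-MLMC and
randomized debiasing to estimate non-log-concave Gibbs expectations. The present
paper simplifies the proof of their main theorem.

\paragraph{\textbf{\textsf{Main Task}}}
Given a potential $f:\R^d\to\R$ and a bounded Lipschitz observable
$\varphi:\R^d\to\R$, we seek an unbiased estimator of
\[
\E_\pi[\varphi]=\int_{\R^d}\varphi(x)\pi(x)\,\dd x,\qquad \pi\propto e^{-f},
\]
with variance at most $\epsilon^2$. The potential is accessed only through its
gradient, which drives the Langevin diffusion
\begin{equation}\label{eq:sde}
\dd X_t=-\nabla f(X_t)\,\dd t+\sqrt2\,\dd W_t,\qquad X_0\sim\rho_0 .
\end{equation}
The statement to be proved is the following. Its terms and conventions are
recalled in Section~\ref{sec:prelim}.

\begin{theorem*}[Li and Liu {\cite[Theorem 9]{LL}}]
Let $f$ be dissipative, $L$-smooth and $L$-Hessian smooth, with weaker one-sided
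Lipschitz constant $\lambda\ge0$, and let $S>\lambda/2$. Then $\E_\pi[\varphi]$
has an unbiased quantum estimator with variance at most $\epsilon^2$ and expected
query complexity
\begin{equation}\label{eq:LL}
\tO\left(\frac{SLd(L+\sqrt d)}{2S-\lambda}\,\epsilon^{-1}\right).
\end{equation}
\end{theorem*}

\paragraph{\textbf{\textsf{Contributions}}}
\begin{itemize}
\item \textbf{A second-moment proof.}
The work in \cite{LL} lies in its Appendix~A, which follows \cite{FG}. The weight
there is the exponential of a functional of the paths. To control it, one bounds
the $p$-th moments of the paths and of their distance for every $p$, tracks the
growth in $p$ through the Burkholder--Davis--Gundy inequality, and sums an
exponential series. A second distance estimate, based on a Taylor expansion of
$\nabla f$, supplies order one in $h$. We change the sampler so that these steps
disappear. They are replaced by the descent inequality for $f$
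(Lemma~\ref{lem:energy}), one mean-square recursion (Lemma~\ref{lem:distance}),
and an elementary bound on $\tanh$ (Proposition~\ref{prop:variance}).

\item \textbf{Fewer assumptions and lower complexity.}
The simpler argument proves more than \eqref{eq:LL}; see Table~\ref{tab:compare}.
\begin{theorem*}[Informal of Theorem~\ref{thm:main}]
If $f$ is dissipative and $L$-smooth, then $\E_\pi[\varphi]$ has an unbiased
quantum estimator with variance at most $\epsilon^2$ and expected query
complexity $L^{3/2}d^{1/2}\epsilon^{-1}$, up to logarithmic factors.
\end{theorem*}
\end{itemize}
Beyond textbook facts, we quote two results: quantum mean estimation and
geometric ergodicity of \eqref{eq:sde}. Both are also taken from the literature
in \cite{LL}. No result proved in \cite{LL} or \cite{FG} is used.

\begin{table}[H]
\centering
\begin{tabular}{llll}
\toprule
Method & Assumptions besides dissipativity & Moments used & Cost\\
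\midrule
\cite[Table 1]{LL} & $L$-smooth & all orders & $\epsilon^{-3/2}$ ($d$ fixed)\\
\cite[Theorem 9]{LL} & $L$-smooth, $L$-Hessian smooth & all orders & $d^{3/2}\epsilon^{-1}$\\
Theorem~\ref{thm:main} & $L$-smooth & second & $d^{1/2}\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\caption{Unbiased quantum estimators. Logarithms are omitted, and $L$ and the
ergodicity constants are fixed.}\label{tab:compare}
\end{table}

\begin{remark}[Comparison with high-accuracy samplers]
Gradient-only samplers with $\polylog(1/\epsilon)$ cost have recently been
constructed \cite{CCDR,CCRZ}. Combining the sampler of \cite{CCDR} with quantum
mean estimation offers another route to the rate $\epsilon^{-1}$ without Hessian
smoothness. That route rests on the analyses of first-order rejection sampling
and of the proximal sampler, and its cost is expressed through an isoperimetric
constant and an initial divergence. Our argument needs neither analysis, and it
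is stated with the same constants as \cite{LL}.
\end{remark}

\paragraph{\textbf{\textsf{Techniques}}}
Each ingredient below has a precedent. Our contribution is their combination in
Algorithm~\ref{alg:level} and the short analysis that it allows.
\begin{itemize}
\item \textbf{Random evaluation times} (Section~\ref{sec:scheme}).
The coarse path evaluates the gradient at one of the two times used by the fine
path, chosen at random, so the leading local error carries an independent sign.
Randomized drift evaluation is known to give order one for Lipschitz drifts
\cite{KW}, and it underlies the randomized midpoint method \cite{SL}. A similar
subsampling couples stochastic gradients in \cite{GMSVZ}.

\item \textbf{A spring that pulls one path} (Section~\ref{sec:coupling}).
One path, the \emph{leader}, runs freely while the other is pulled toward it. The
spring is due to \cite{FG}. Steering only one process is the coupling by change
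of measure of \cite{ATW}, and a related steering argument turns local errors into
relative entropy bounds in \cite{AC}.

\item \textbf{A random choice of leader} (Lemma~\ref{lem:mean}).
Each of two probability measures has density at most $2$ with respect to their
equal mixture. This is the balance heuristic of multiple importance sampling
\cite{VG}; the same logistic weights occur in Bennett's method \cite{Ben}.

\item \textbf{Randomized debiasing} (Section~\ref{sec:debias}).
The last step is the device of \cite{McL,RG}, in the form used in \cite{SZ,LL}.
We include its short proof.
\end{itemize}

\paragraph{\textbf{\textsf{Structure}}}
Section~\ref{sec:prelim} fixes the assumptions and the query model.
Section~\ref{sec:mlmc} builds the multilevel sampler, and
Section~\ref{sec:quantum} turns it into the unbiased quantum estimator.
Section~\ref{sec:summary} discusses the scope of the bound.
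Appendix~\ref{app:strong} proves the two estimates on the paths.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and
$\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. Unless stated otherwise, $\varphi$ is
$K$-Lipschitz and $|\varphi|\le B$. The initial law satisfies
$m_2:=\E\|X_0\|^2<\infty$.

The notation $\cO$ hides universal constants. The notation $\tO$ also hides
powers of $\log(1/\epsilon)$ and, as in \eqref{eq:LL}, treats $B,K,m_2$ and the
quantities $\alpha,\beta,C,\kappa$ introduced below as constants. Factors written
$\polylog$ may depend on the same constants.

\subsection{Preparatory Concepts}

\begin{definition}[Smoothness and dissipativity]
A differentiable function $f$ is \emph{$L$-smooth} if $\nabla f$ is
$L$-Lipschitz. It is \emph{dissipative} if, for some $\alpha,\beta>0$, we have
$\langle x,\nabla f(x)\rangle\ge\alpha\|x\|^2-\beta$ for all $x$.
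\end{definition}

These two properties are assumed throughout. The other hypotheses in \cite{LL}
are $L$-Hessian smoothness, meaning that $\nabla^2f$ is $L$-Lipschitz, and the
weaker one-sided Lipschitz condition
$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge-\lambda\|x-y\|^2$ with
$\lambda\ge0$. We will not use them.

Smoothness gives the descent inequality
\begin{equation}\label{eq:descent}
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}
Letting $\|x\|\to\infty$ in the definition of dissipativity shows that
$\alpha\le L$. Integrating along rays shows that $f$ grows quadratically, so it
has a minimizer $x_*$. Since $\nabla f(x_*)=0$, we have
$\|x_*\|^2\le\beta/\alpha$, and \eqref{eq:descent} yields
\begin{equation}\label{eq:F}
\E f(X_0)-\min f\le\tfrac L2\,\E\|X_0-x_*\|^2\le F:=L\,(m_2+\beta/\alpha).
\end{equation}

\begin{theorem}[Geometric ergodicity {\cite[Corollary 2.1]{EGZ}}]\label{thm:ergodic}
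There are $C_0,\kappa>0$, depending on $f$ and $\rho_0$, such that
$|\E\psi(X_T)-\E_\pi[\psi]|\le C_0e^{-\kappa T}$ for all $T\ge0$ and all
measurable $\psi$ with $|\psi(x)|\le1+\|x\|^2$.
\end{theorem}

The hypotheses of \cite{EGZ} hold, after rescaling space by $\sqrt2$, because the
drift is Lipschitz and $U(x)=1+\|x\|^2$ grows superlinearly and satisfies
$\Delta U-\langle\nabla f,\nabla U\rangle\le2(d+\alpha+\beta)-2\alpha U$.
As in \cite[Remark 5]{LL}, we fix any $C,\kappa>0$ for which
\begin{equation}\label{eq:ergodic}
\bigl|\E\varphi(X_T)-\E_\pi[\varphi]\bigr|\le Ce^{-\kappa T}\qquad(T\ge0).
\end{equation}

\subsection{Oracles in Quantum Algorithms}\label{sec:oracles}
We work in the ideal query model of \cite[Section 2.3]{LL}. Unitary oracles
prepare $\rho_0$, supply standard Gaussian vectors, and evaluate $\nabla f$ and
$\varphi$. We count calls to these oracles and their inverses. Arithmetic is
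exact and free, and the parameters above are known to the algorithm. Uniform
variables and fair coins are obtained by applying the normal distribution
function to a Gaussian coordinate.

A \emph{quantum sampling oracle} for a random variable $Z$ is a unitary that
prepares a state in which one register, when measured, has the law of $Z$. A
classical sampler that makes a fixed number of queries, run coherently with its
intermediate values retained, is such an oracle and has the same query cost.

\begin{theorem}[Quantum mean estimation {\cite[Theorem 4]{SZ}}]\label{thm:qme}
Let $Z$ be a real random variable with $\Var(Z)\le v^2$, let $\eta>0$, and put
$r=1+v/\eta$. There is a quantum algorithm that returns an unbiased estimate of
$\E Z$ with variance at most $\eta^2$. It makes an expected
$\cO(r\log^{c_0}(er))$ calls to a quantum sampling oracle for $Z$ and its
inverse, where $c_0$ is a universal constant.
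\end{theorem}

This is the one-dimensional case of the cited theorem, applied to $Z/v$. When
$\eta\ge v$, a single sample suffices.

\section{Multilevel Monte Carlo with Bounded Weights}\label{sec:mlmc}

This section is entirely classical. Fix a time horizon $T>0$ and set
\begin{equation}\label{eq:sigma}
\Gamma=F+LdT,\qquad \sigma=\bigl(B+K/\sqrt L\bigr)\sqrt\Gamma .
\end{equation}
All the update maps below grow at most linearly, so all iterates are square
integrable.

\subsection{Randomized Euler Scheme}\label{sec:scheme}
Let $T/h$ be an integer. Take $t_k$ uniform on $[kh,(k+1)h]$, independently of
each other and of $W$ and $X_0$. Starting from $\widehat X_0=X_0$, define
\begin{equation}\label{eq:scheme}
\begin{aligned}
Z_k&=\widehat X_k+\sqrt2\,(W_{t_k}-W_{kh}),\\
\widehat X_{k+1}&=\widehat X_k-h\nabla f(Z_k)+\sqrt2\,(W_{(k+1)h}-W_{kh}),
\end{aligned}
\end{equation}
and write $\mu_h=\E\varphi(\widehat X_{T/h})$. We need only the qualitative
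convergence of this scheme, since the level estimates will supply a rate.

\begin{lemma}[Consistency]\label{lem:limit}
As $h\to0$, $\mu_h\to\E\varphi(X_T)$.
\end{lemma}

\begin{proof}
Let $e_k=\|\widehat X_k-X_{kh}\|$, and let $\omega_h$ be the sum of the moduli of
continuity of $X$ and $\sqrt2W$ on $[0,T]$ at scale $h$. For $t\in[kh,(k+1)h]$ we
have $\|Z_k-X_t\|\le e_k+\omega_h$. Subtracting \eqref{eq:sde} from
\eqref{eq:scheme} therefore gives $e_{k+1}\le e_k+Lh(e_k+\omega_h)$. Hence
$e_{T/h}\le e^{LT}\omega_h\to0$ almost surely, and bounded convergence applies.
\end{proof}

\subsection{Spring Coupling with a Random Leader}\label{sec:coupling}
We now construct a random variable with mean $\mu_h-\mu_{2h}$. Let $T=2hN$ and
divide time into $N$ blocks of length $2h$. Independently for each block $n$,
draw $s_n$ uniformly from $[0,h]$, draw $s_n'$ uniformly from $[h,2h]$, and choose
$\tau_n\in\{s_n,s_n'\}$ by a fair coin. Then $\tau_n$ is uniform on $[0,2h]$.
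For a continuous path $\gamma:[0,2h]\to\R^d$, put
\[
G^\rf_n(\gamma)=h\nabla f(\gamma(s_n))
 +h\nabla f\bigl(\gamma(s_n')-h\nabla f(\gamma(s_n))\bigr),
\qquad
G^\rc_n(\gamma)=2h\nabla f(\gamma(\tau_n)).
\]
Given driving paths $w^\rf_n,w^\rc_n$ on $[0,2h]$, the fine and coarse chains
start at $Y^\rf_0=Y^\rc_0=X_0$ and follow
\begin{equation}\label{eq:chains}
\gamma^i_n(t)=Y^i_n+\sqrt2\,w^i_n(t),\qquad
Y^i_{n+1}=\gamma^i_n(2h)-G^i_n(\gamma^i_n),\qquad i\in\{\rf,\rc\}.
\end{equation}
If the $w^\rf_n$ are independent Brownian motions, each block of $Y^\rf$ is
exactly two steps of \eqref{eq:scheme} with step size $h$. If the $w^\rc_n$ are,
each block of $Y^\rc$ is one step with step size $2h$.

The spring ties the two driving paths together:
\begin{equation}\label{eq:spring}
w^\rc_n(t)=w^\rf_n(t)+t\,u_n,\qquad
u_n=\frac{3L}{\sqrt2}\,D_n,\qquad D_n=Y^\rf_n-Y^\rc_n .
\end{equation}
Either driving path thus determines the other. The associated log-likelihood
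ratio will be
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{n<N}\Bigl(\langle u_n,w^\rf_n(2h)\rangle+h\|u_n\|^2\Bigr)
       =\sum_{n<N}\Bigl(\langle u_n,w^\rc_n(2h)\rangle-h\|u_n\|^2\Bigr).
\end{equation}

\begin{algorithm}[H]
\caption{\texttt{Level Sample with a Random Leader}}\label{alg:level}
\textbf{Input:} step size $h$ and number of blocks $N$.\quad
\textbf{Output:} a sample $\Delta$.
\begin{enumerate}
\item Draw $X_0\sim\rho_0$, and choose the leader $I\in\{\rf,\rc\}$ by a fair coin.
\item For $n=0,\dots,N-1$, draw $s_n,s_n',\tau_n$ and an independent standard
Brownian motion $w^I_n$. Define the other driving path by \eqref{eq:spring}, and
update both chains by \eqref{eq:chains}.
\item With $\theta=\tanh(\Lambda/2)$, return
$\Delta=(1+\theta)\,\varphi(Y^\rf_N)-(1-\theta)\,\varphi(Y^\rc_N)$.
\end{enumerate}
\end{algorithm}

The path $w^I_n$ is needed only at the times $s_n$, $s_n'$ and $2h$, and each
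block evaluates three gradients. One sample therefore costs $\cO(T/h)$ queries.

\begin{lemma}[Mean of a level sample]\label{lem:mean}
$\E\Delta=\mu_h-\mu_{2h}$.
\end{lemma}

\begin{proof}
Let $\PP^i$ be the law of the record
$\bigl(X_0,(s_n,s_n',\tau_n,w^\rf_n)_{n<N}\bigr)$ given $I=i$. The two chains,
$\Lambda$ and $\Delta$ are functions of this record that do not depend on $I$,
and $u_n$ is determined by $X_0$ and the blocks before $n$.

Condition on $X_0$, on those blocks, and on $s_n,s_n',\tau_n$. Under $\PP^\rf$,
the path $w^\rf_n$ is a Brownian motion. Under $\PP^\rc$, it is a Brownian motion
with constant drift $-u_n$. By the Cameron--Martin formula, the second
conditional law has density
$\exp(-\langle u_n,w^\rf_n(2h)\rangle-h\|u_n\|^2)$ with respect to the first.
Multiplying over $n$ gives $\dd\PP^\rc/\dd\PP^\rf=e^{-\Lambda}$.

The algorithm draws the record from $\PP=\frac12(\PP^\rf+\PP^\rc)$, and
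\[
\frac{\dd\PP^\rf}{\dd\PP}=\frac{2}{1+e^{-\Lambda}}=1+\theta,\qquad
\frac{\dd\PP^\rc}{\dd\PP}=1-\theta .
\]
Hence
$\E\Delta=\E_{\PP^\rf}\varphi(Y^\rf_N)-\E_{\PP^\rc}\varphi(Y^\rc_N)=\mu_h-\mu_{2h}$.
\end{proof}

\begin{proposition}[Second moment of a level sample]\label{prop:variance}
If $Lh\le1/12$, then $\|\Delta\|_{L^2}\le6Lh\,\sigma$.
\end{proposition}

\begin{proof}
It suffices to prove the bound conditionally on $I$, so we fix the leader.
Lemma~\ref{lem:distance} in Appendix~\ref{app:strong} shows that
\begin{equation}\label{eq:distance}
\E\|D_N\|^2\le3Lh^2\,\Gamma,\qquad \sum_{n<N}\E\|D_n\|^2\le h\,\Gamma .
\end{equation}
By \eqref{eq:Lambda}, $\Lambda=M\pm V/2$, where
\[
M=\sum_{n<N}\langle u_n,w^I_n(2h)\rangle,\qquad V=2h\sum_{n<N}\|u_n\|^2 .
\]
The terms of $M$ are martingale differences, so \eqref{eq:distance} gives
$\E M^2=\E V\le9L^2h^2\Gamma$. The function $\tanh$ is odd and $1$-Lipschitz, and
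$\tanh x\le\min\{x,1\}\le\sqrt x$ for $x\ge0$. Consequently
\[
|\theta|\le\tfrac12|M|+\tanh(V/4)\le\tfrac12|M|+\tfrac12\sqrt V,
\qquad\text{so}\qquad \|\theta\|_{L^2}\le3Lh\sqrt\Gamma .
\]
Finally, $|\Delta|\le K\|D_N\|+2B|\theta|$, and therefore
$\|\Delta\|_{L^2}\le(K\sqrt{3L}+6BL)\,h\sqrt\Gamma\le6Lh\,\sigma$.
\end{proof}

\section{Unbiased Quantum Algorithms for Gibbs Expectation}\label{sec:quantum}

For an accuracy $0<\delta\le B$, define
\begin{equation}\label{eq:Q}
T(\delta)=\frac1L\left\lceil\frac L\kappa\log\Bigl(e+\frac{4C}\delta\Bigr)\right\rceil,
\qquad
Q(\delta)=L\,T(\delta)\,\frac{\sigma(\delta)}{\delta}\,
\log^{c}\frac{e\,\sigma(\delta)}{\delta},
\end{equation}
where $c=c_0+3/2$ and $\sigma(\delta)$ is given by \eqref{eq:sigma} with
$T=T(\delta)$. Since $LT(\delta)$ is a positive integer, we have
$\sigma(\delta)\ge B\ge\delta$.

\subsection{Estimation with Small Mean-Squared Error}

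\begin{proposition}\label{prop:biased}
For $0<\delta\le B$, there is a quantum estimator $\mathcal A(\delta)$ with
$\|\mathcal A(\delta)-\E_\pi[\varphi]\|_{L^2}\le\delta$ and expected query
complexity $\cO(Q(\delta))$.
\end{proposition}

\begin{proof}
Take $T=T(\delta)$, $\sigma=\sigma(\delta)$ and $h_\ell=2^{-\ell}/(6L)$. Let
$\Delta_0=\varphi(\widehat X_{T/h_0})$ be computed from \eqref{eq:scheme} with
step size $h_0$. For $\ell\ge1$, let $\Delta_\ell$ be the output of
Algorithm~\ref{alg:level} with $h=h_\ell$. A sample of $\Delta_\ell$ costs
$\cO(LT2^\ell)$ queries. Proposition~\ref{prop:variance}, the bound
$|\Delta_0|\le B\le\sigma$, and Lemmas~\ref{lem:limit} and~\ref{lem:mean} give
\[
\|\Delta_\ell\|_{L^2}\le\sigma2^{-\ell}\quad(\ell\ge0),\qquad
\sum_{\ell\ge0}\E\Delta_\ell=\E\varphi(X_T).
\]

Let $J=\lceil\log_2(4\sigma/\delta)\rceil$ and $\eta=\delta/(2\sqrt{J+1})$. Use
Theorem~\ref{thm:qme} to estimate $\E\Delta_0,\dots,\E\Delta_J$ independently,
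each with variance at most $\eta^2$, and let $\mathcal A(\delta)$ be the sum. Its
variance is at most $\delta^2/4$. By \eqref{eq:ergodic}, its bias is at most
$\sigma2^{-J}+Ce^{-\kappa T}\le\delta/2$. This proves the error bound.

Apart from the factor $\cO(\log^{c_0}(e\sigma/\delta))$, level $\ell\le J$ costs
\[
\cO\bigl(LT2^\ell(1+\sigma2^{-\ell}/\eta)\bigr)
=\cO\bigl(LT\sqrt{J+1}\,\sigma/\delta\bigr)
\]
queries in expectation, because $2^J\le8\sigma/\delta$. Summing over the $J+1$
levels gives $\cO(Q(\delta))$.
\end{proof}

\subsection{Unbiased Estimation under Dissipativity}\label{sec:debias}

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and dissipative, let $\varphi$ be $K$-Lipschitz with
$|\varphi|\le B$, and let $0<\epsilon\le B$. There is a quantum estimator
$\widetilde\mu$ with $\E\widetilde\mu=\E_\pi[\varphi]$ and
$\Var(\widetilde\mu)\le\epsilon^2$ whose expected query complexity is
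\[
\cO(Q(\epsilon))
=\cO\left(\frac{(B+K/\sqrt L)\,LT\sqrt{F+LdT}}{\epsilon}\,
\log^c\frac{e\,\sigma(\epsilon)}\epsilon\right),\qquad T=T(\epsilon).
\]
In particular, the complexity is at most
$L^{3/2}d^{1/2}\epsilon^{-1}\polylog(Ld/\epsilon)$, and it satisfies the bound
\eqref{eq:LL} for every $\lambda\ge0$ and $S>\lambda/2$.
\end{theorem}

For $\epsilon>B$, one simply runs the estimator with $\epsilon=B$.

\begin{proof}
Write $\mu=\E_\pi[\varphi]$ and $\delta_j=2^{-3j/4}\epsilon/6$, and let
$A_j=\mathcal A(\delta_j)$, $j\ge0$, be independent runs. Draw an independent
index $\nu$ with $\Pr[\nu=j]=2^{-j}$ for $j\ge1$, and return
\[
\widetilde\mu=A_0+2^\nu(A_\nu-A_{\nu-1}).
\]
Only the runs $A_0$, $A_{\nu-1}$ and $A_\nu$ are carried out.

We have $\|A_j-A_{j-1}\|_{L^2}\le\delta_j+\delta_{j-1}\le3\delta_j$, and so
\[
\|\widetilde\mu-A_0\|_{L^2}^2\le\sum_{j\ge1}2^j\cdot9\delta_j^2
=\frac{9\delta_0^2}{\sqrt2-1}\le25\delta_0^2 .
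\]
Thus $\|\widetilde\mu-\mu\|_{L^2}\le6\delta_0=\epsilon$. In particular,
$\widetilde\mu$ is integrable, and its mean telescopes:
\[
\E\widetilde\mu=\E A_0+\sum_{j\ge1}(\E A_j-\E A_{j-1})=\lim_{j\to\infty}\E A_j=\mu .
\]

For $r\ge1$, definition \eqref{eq:Q} gives $T(\epsilon/r)\le(2+\log r)T(\epsilon)$,
and hence $Q(\epsilon/r)=\cO\bigl(r(2+\log r)^{c+3/2}Q(\epsilon)\bigr)$. The run
$A_j$ is carried out with probability $\cO(2^{-j})$, so the expected cost is
\[
\cO\Bigl(\sum_{j\ge0}2^{-j}Q(\delta_j)\Bigr)
=\cO\Bigl(Q(\epsilon)\sum_{j\ge0}2^{-j/4}(j+1)^{c+3/2}\Bigr)=\cO(Q(\epsilon)).
\]

It remains to compare this with \eqref{eq:LL}. Since $L\ge\alpha$ and
$F=L(m_2+\beta/\alpha)$, we have $T(\epsilon)=\tO(1)$ and
$\sigma(\epsilon)=\tO(\sqrt{Ld})$. Therefore
\[
Q(\epsilon)\le L^{3/2}d^{1/2}\epsilon^{-1}\polylog(Ld/\epsilon)
=\tO(L^2d\,\epsilon^{-1}),
\]
where the spare factor $\sqrt{Ld}$ absorbs the logarithms of $Ld$. Finally,
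$\lambda\ge0$ implies $S/(2S-\lambda)\ge1/2$, so
$L^2d\le2SLd(L+\sqrt d)/(2S-\lambda)$.
\end{proof}

\subsection{Unbounded Observables and Heavy Tails}
Boundedness of $\varphi$ is a standing assumption in \cite{LL}, but some of the
applications there use linear observables. A truncation covers these as well.

\begin{corollary}\label{cor:unbounded}
Let $\varphi$ be $K$-Lipschitz but possibly unbounded, and treat $C_0$ and
$\kappa$ from Theorem~\ref{thm:ergodic} as constants. Then $\E_\pi[\varphi]$ has
an unbiased quantum estimator with variance at most $\epsilon^2$ and expected
query complexity $L^{3/2}d\,\epsilon^{-1}\polylog(Ld/\epsilon)$. This again
satisfies \eqref{eq:LL}.
\end{corollary}

\begin{proof}
Subtracting a constant, we may assume $\varphi(0)=0$. Let $\varphi_R$ be
$\varphi$ clipped to $[-KR,KR]$. It is $K$-Lipschitz and satisfies
\eqref{eq:ergodic} with $C=KC_0$ for every $R$. Put $M_k=\E_\pi\|x\|^{2k}$.
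Integration by parts and dissipativity give
\[
(d+2k)M_k=\E_\pi\bigl[\langle x,\nabla f(x)\rangle\|x\|^{2k}\bigr]
\ge\alpha M_{k+1}-\beta M_k .
\]
For $k\ge1$ and $R=2\sqrt{(\beta+d+2k)/\alpha}$, it follows that
$M_k\le(R/2)^{2k}$, and so
\[
\E_\pi|\varphi-\varphi_R|\le K\,\E_\pi(\|x\|-R)_+\le KM_kR^{1-2k}\le KR\,4^{-k}.
\]
This is at most $\delta/2$ for some $k$ of order $\log(e+d/\delta)$. Apply
Proposition~\ref{prop:biased} to $\varphi_R$, with $B=KR$ and accuracy
$\min\{\delta/2,B\}$. The result estimates $\E_\pi[\varphi]$ within $\delta$ in
$L^2$, at cost $L^{3/2}d\,\delta^{-1}\polylog(Ld/\delta)$. These estimators are
debiased exactly as in Theorem~\ref{thm:main}. The last claim follows from
$L+\sqrt d\ge L^{3/4}d^{1/8}$ and $L\ge\alpha$.
\end{proof}

\begin{remark}[Heavy-tailed targets]
The heavy-tailed result \cite[Theorem 10]{LL} is obtained by applying
\cite[Theorem 9]{LL} to the potential and observable produced by a change of
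variables. Theorem~\ref{thm:main} can be applied in its place, and the transformed
potential then only has to be smooth and dissipative.
\end{remark}

\section{Summary and Discussion}\label{sec:summary}

Choosing the leader at random confines the weights to $[0,2]$, and this is what
removes the higher moments from the analysis. It also removes any dependence of
the coarsest step size on $T$ or $d$: the choice $h_0=1/(6L)$ always works.

\paragraph{\textbf{\textsf{Dependence on the dimension}}}
The dimension enters explicitly only through $\Gamma=F+LdT$. Here, as in
\cite{LL}, it may also enter through $C$ and $\kappa$, and for a non-convex
potential $\kappa^{-1}$ can be exponentially large. We do not improve these
constants. Theorem~\ref{thm:main} displays the dependence on them through a
factor of order $T^{3/2}$. The same power is absorbed into \eqref{eq:LL}, where
a level sample has cost proportional to $T$ and standard deviation of order
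$\sqrt T$.

\paragraph{\textbf{\textsf{Limitations and future directions}}}
The bound counts ideal queries in expectation, and does not address gate counts
or finite precision. It concerns our sampler, and makes no new claim about the
sampler of \cite{LL}. It would be natural to ask whether a similarly short
argument handles discontinuous observables or locally Lipschitz gradients.

\appendix
\section{Strong Error Analysis}\label{app:strong}

This appendix proves \eqref{eq:distance}. We first bound the gradients along the
uncoupled scheme, using the telescoping argument that is standard for non-convex
gradient methods (see, for example, \cite{GL}).

\begin{lemma}[Gradient bound]\label{lem:energy}
If $Lh\le1$, the scheme \eqref{eq:scheme} satisfies
$h\sum_{k<T/h}\E\|\nabla f(Z_k)\|^2\le2\Gamma$.
\end{lemma}

\begin{proof}
Put $Z_k^+=Z_k-h\nabla f(Z_k)$, $Z_{-1}^+=X_0$ and $t_{-1}=0$. Then
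$Z_k=Z_{k-1}^++\sqrt2\,(W_{t_k}-W_{t_{k-1}})$. Given the times, this increment is
centered and independent of $Z_{k-1}^+$. Two applications of \eqref{eq:descent}
give
\[
\E f(Z_k)\le\E f(Z_{k-1}^+)+Ld\,\E[t_k-t_{k-1}],\qquad
f(Z_k^+)\le f(Z_k)-\tfrac h2\|\nabla f(Z_k)\|^2 .
\]
Summing over $k$, we obtain
$\min f\le\E f(X_0)+LdT-\frac h2\sum_k\E\|\nabla f(Z_k)\|^2$. Now use \eqref{eq:F}.
\end{proof}

\begin{lemma}[Distance between the two chains]\label{lem:distance}
If $q:=Lh\le1/12$, then for either choice of leader in Algorithm~\ref{alg:level},
\[
\E\|D_N\|^2+3Lh\sum_{n<N}\E\|D_n\|^2\le3Lh^2\,\Gamma .
\]
\end{lemma}

\begin{proof}
Let $\gamma_n=\gamma^I_n$ be the leader's path, and put $a_n=\E\|D_n\|^2$ and
$g_n=\E\|\nabla f(\gamma_n(s_n))\|^2$. We first note that
\begin{equation}\label{eq:g}
h\sum_{n<N}g_n\le2\Gamma .
\end{equation}
If the fine chain leads, then $\gamma_n(s_n)$ is the point $Z_{2n}$ of
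\eqref{eq:scheme}, and Lemma~\ref{lem:energy} applies directly. If the coarse
chain leads, then $\tau_n=s_n$ with probability $1/2$, independently of
$\gamma_n(s_n)$. Hence $g_n\le2\,\E\|\nabla f(\gamma_n(\tau_n))\|^2$, and we apply
Lemma~\ref{lem:energy} with step size $2h$.

By \eqref{eq:spring}, $\gamma^\rf_n(t)-\gamma^\rc_n(t)=(1-3Lt)D_n$, which has norm
at most $\|D_n\|$ on $[0,2h]$. In the supremum norm, $G^\rc_n$ is $2q$-Lipschitz
and $G^\rf_n$ is $(2q+q^2)$-Lipschitz. Evaluating both maps at the leader's path,
we therefore obtain from \eqref{eq:chains}
\[
D_{n+1}=(1-6q)D_n+G^\rc_n(\gamma_n)-G^\rf_n(\gamma_n)+r_n,\qquad
\|r_n\|\le3q\|D_n\| .
\]
By the definitions of the two maps, $G^\rc_n(\gamma_n)-G^\rf_n(\gamma_n)=\xi_n+b_n$,
where
\begin{align*}
\xi_n&=\pm h\bigl[\nabla f(\gamma_n(s_n'))-\nabla f(\gamma_n(s_n))\bigr],\\
b_n&=h\bigl[\nabla f(\gamma_n(s_n'))
 -\nabla f\bigl(\gamma_n(s_n')-h\nabla f(\gamma_n(s_n))\bigr)\bigr],
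\end{align*}
and the sign is $+$ when $\tau_n=s_n'$ and $-$ otherwise. This sign is fair and
independent of $(D_n,\gamma_n,s_n,s_n')$. Moreover, the leader's increment
$\gamma_n(s_n')-\gamma_n(s_n)$ has second moment $2d\,\E[s_n'-s_n]=2dh$. Thus
\[
\E\langle D_n,\xi_n\rangle=0,\qquad
\E\|\xi_n\|^2\le2q^2dh,\qquad
\E\|b_n\|^2\le q^2h^2g_n .
\]
Convexity of $\|\cdot\|^2$, with the weights $1-6q\ge\frac12$, $3q$ and $3q$, now
gives
\begin{align*}
a_{n+1}
&\le\frac{\E\|(1-6q)D_n+\xi_n\|^2}{1-6q}
 +\frac{\E\|r_n\|^2}{3q}+\frac{\E\|b_n\|^2}{3q}\\
&\le(1-3q)\,a_n+4q^2dh+\tfrac13qh^2g_n .
\end{align*}
Summing over $n<N=T/(2h)$, and using $a_0=0$, \eqref{eq:g} and $LdT\le\Gamma$, we
conclude that
\[
a_N+3q\sum_{n<N}a_n\le Lh^2\bigl(2LdT+\tfrac23\Gamma\bigr)\le3Lh^2\,\Gamma .\qedhere
\]
\end{proof}

\end{document}
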